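# Characterizing the Failures of Dispersion-Guided Backdoor Localization via Clean Embedding Concentration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dispersion-guided localization pastes each window of a poisoned image onto clean backgrounds and returns the window whose embeddings vary least. It fails when a clean window collapses the representation more than the trigger does. We ask which networks admit such windows, and answer the question for arbitrary representations of images with independent pixels. Apart from one small region of the image, all such windows send the embedding to the neighbourhood of a single point. For shift-invariant networks the exceptional region disappears, so under strong collapse the scan can be misled on essentially one class only. For these networks we determine the worst-case failure probability, up to universal constants, for every distribution of clean embeddings. If the trigger has dispersion $\varepsilon$, it is the largest $p$ such that a ball of radius $\sqrt{\varepsilon/p}$ holds mass $p$. The bounds do not depend on resolution, patch size, depth or embedding dimension. For non-overlapping windows we prove an inequality with the exact constant, which gives a guarantee for arbitrary image distributions when the backgrounds are mosaics.**

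***Index Terms*—Backdoor localization, representation dispersion, natural triggers, neural collapse, maximal inequalities**

## I. Introduction

A patch backdoor makes a classifier output a chosen label whenever a small pattern is present [2]. Al Masba, Nishino and Liu [1] observed that the pattern also makes deep representations insensitive to the rest of the image. They locate it by pasting every window of one poisoned image onto clean backgrounds and selecting the window with the smallest embedding variance, which they call dispersion.

A small variance at the trigger is only part of what this procedure needs. The trigger must also beat every clean window. There are many of these, they overlap, and the attacker may have designed the network. The theory in [1] compares a poisoned sample set with a clean one in a two-layer model, and does not compare windows.

This paper asks: **when can a clean window collapse the representation as strongly as the trigger?** We call such a window a *decoy*. Decoys turn out to be tightly constrained. Two decoys in different places sometimes occur in the same image, and they cannot then both control the embedding unless they agree.

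The contributions are:

- **A structure theorem.** In every network, the decoys outside one small square share a single destination in embedding space (Theorem 1).
- **The worst-case failure probability.** For shift-invariant networks we give upper and lower bounds that match up to universal constants for every clean embedding law (Theorem 2).
- **An exact inequality for non-overlapping windows**, with a consequence for arbitrary image distributions (Theorem 3 and Corollary 2).
- **A repair.** One extra forward pass removes both causes of failure (Proposition 5).

The results are theoretical. They take the collapse at the trigger as given and assume nothing about training.

## II. Related Work

### A. Detection by Pasting

SentiNet [3] overlays suspicious regions on clean images and counts the predictions they hijack. STRIP [4] superimposes images and measures prediction entropy. The scan of [1] replaces these output statistics with embedding variance. Their success is established experimentally. The TrojAI report [5] notes that naturally occurring vulnerabilities can distract trigger recovery.

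### B. Theory of Backdoors

Li and Liu [6] analyze backdoor learning in the two-layer model used by [1]. Khaddaj et al. [7] argue that triggers cannot be distinguished from natural features without further assumptions. They identify poisoned training examples by assuming that the trigger is the strongest feature. Here we bound the probability that a competing feature is present.

### C. Functions of Independent Variables

Our two failure mechanisms are versions of the dictator and tribes functions from collective coin flipping [8]. The agreement argument is a quantitative form of the fact that certificates for different values of a function must overlap [9]. He, Sandomirskiy and Tamuz [10] study related limits on how informative independent signals can be. The "It Ain't Over Till It's Over" theorems [11], [12] show that a Boolean function with small influences retains variance under a random restriction.

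To handle overlapping windows we iterate one-parameter martingale inequalities, following Cairoli [13]. Our Lemma 1 is a martingale analogue of Solyanik's estimate [14], and its proof follows the iteration of Hagelstein and Parissis [15]. We claim no novelty for that technique.

### D. Positioning of This Work

In contrast to [11], [12], the restriction here is chosen after seeing the input, the function is vector-valued, and no influence bound is assumed. We know of no earlier guarantee for the dispersion scan that covers all networks, or of an earlier characterization of its failure probability.

## III. Methodology

### A. Image and Backdoor Model

Let $\Gamma=\{1,\dots,n\}^2$. A clean image $X=(X_i)_{i\in\Gamma}$ has independent pixels unless stated otherwise. A pixel may be any random object, such as a token or a block of colour values.

A *representation* is any measurable map $\phi$ from images to $\mathbb R^D$ with $E\|\phi(X)\|^2<\infty$. It may be any layer of any network. Let $\nu$ be the law of $\phi(X)$.

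A trigger is a fixed pattern on a rectangle $T$. The poisoned image $X^*$ is $X$ with this pattern written on $T$.

### B. The Dispersion Scan

Let $Y$ be an independent copy of $X$. For $W\subseteq\Gamma$, define the centroid and dispersion

$$\bar e_W(x)=E\,\phi(x_W,Y_{W^c}),\qquad S_W(x)=E\|\phi(x_W,Y_{W^c})-\bar e_W(x)\|^2. \tag{1}$$

By independence, $\bar e_W(X)$ and $S_W(X)$ are the conditional mean and total conditional variance of $\phi(X)$ given $X_W$.

The scan minimizes $S_W(X^*)$ over a family $\mathcal W$ of axis-parallel rectangles that includes $T$. It *misses* if the returned window is disjoint from $T$. This is the population form of Algorithm 1 of [1], except that we do not remove target-class images from the backgrounds.

The number $S_T(X^*)$ is deterministic. Throughout, $\varepsilon>0$ is an upper bound for it. A *decoy* is a window $W\in\mathcal W$ with $S_W(X)\le\varepsilon$. For $R\subseteq\Gamma$, put

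$$B_R=\{\text{some decoy is contained in }R\},\qquad b(R)=P(B_R).$$

The images $X$ and $X^*$ agree outside $T$, so every miss returns a decoy.

We call the setting *shift-invariant* if:

1) $4\mid n$, and $\mathcal W$ consists of all $k\times k$ windows for some $k\le n/4$;
2) both $\phi$ and the law of $X$ are unchanged by a cyclic shift of the columns by $n/4$.

A CNN with circular padding and global pooling has this invariance when its total stride divides $n/4$.

### C. Finite Verification Sets

Suppose the range of $\phi$ has diameter at most $\Delta$, and the scan uses $m\ge2$ independent backgrounds shared by all windows. Except with probability

$$|\mathcal W|\exp\!\big(-2\lfloor m/2\rfloor\varepsilon/(3\Delta^2)\big), \tag{2}$$

the returned window has population dispersion at most $4\varepsilon$ (Appendix F). Bounds on decoys at level $4\varepsilon$ therefore apply to the finite scan, with (2) added.

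### D. Theoretical Results

We begin with two ways of defeating the scan. In both, $\mathcal W$ consists of all $k\times k$ windows and $k\le n/4$. All proofs are in the Appendix.

**Proposition 1** (A dominant location). *For every $\varepsilon>0$ there are a representation and a trigger of dispersion $\varepsilon$ for which the scan misses with probability one.*

The second way uses no special location. Define the *cluster mass*

$$\Psi_\nu(\varepsilon)=\sup\Big\{p\in(0,1]:\ \text{some closed ball of radius }\sqrt{\varepsilon/p}\text{ has }\nu\text{-mass at least }p\Big\}. \tag{3}$$

For $a\ge1$ we have $\Psi_\nu(a\varepsilon)\le a\Psi_\nu(\varepsilon)$, since a ball that serves for $(a\varepsilon,p)$ also serves for $(\varepsilon,p/a)$.

**Proposition 2** (A dominant cluster). *For every $\nu$ and every $0<p<\Psi_\nu(\varepsilon/4)$, there are a representation with clean law $\nu$ and a trigger of dispersion $\varepsilon$ for which the scan misses with probability at least $(1-k^2/n^2)p$. The pixels are i.i.d., and the representation is invariant under all their permutations.*

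The main theorem says that there is no third way.

**Theorem 1** (Structure of decoys). *Let $C_0=188$. In each case below there is a set $\mathcal C\subset\mathbb R^D$ such that, if $p=b(R)>0$,*

$$P\Big(\operatorname{dist}(\phi(X),\mathcal C)>t\sqrt{\varepsilon/p}\ \Big|\ B_R\Big)\le\frac{C_0}{\sqrt t}\qquad\text{for all }t>0. \tag{4}$$

*(a) For any family of rectangles, one can take $R=\Gamma\setminus\{z\}$ for some pixel $z$, with $|\mathcal C|\le2$.*

*(b) If all windows have sides at most $k$, one can take $R=\Gamma\setminus Q$ for some square $Q$ of side $2k-1$, with $|\mathcal C|=1$.*

*(c) In the shift-invariant setting, one can take $R=\Gamma$, with $|\mathcal C|=1$.*

The objects $z$, $Q$ and $\mathcal C$ depend on the trigger only through $\varepsilon$. Taking $t=r\sqrt{p/\varepsilon}$ in (4) gives

$$P\big(B_R,\ \operatorname{dist}(\phi(X),\mathcal C)>r\big)\le C_0(\varepsilon/r^2)^{1/4}. \tag{5}$$

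Let the classifier be $f=g\circ\phi$. Say that $x$ has *margin* $r$ if $g$ is constant on the closed ball of radius $r$ about $\phi(x)$. When $\mathcal C=\{c\}$, applying (5) with $y_0=g(c)$ gives the following.

**Corollary 1** (One place and one class). *For every network scanned with $k\times k$ windows, there are a square $Q$ of side $2k-1$ and a label $y_0$ such that, for all $r>0$,*

$$P\big(\text{the returned window avoids }T\cup Q,\ X\text{ has margin }r,\ f(X)\ne y_0\big)\le C_0(\varepsilon/r^2)^{1/4}.$$

*In the shift-invariant setting $Q$ may be taken empty.*

Next fix $n$ and $k$. Let $\operatorname{Miss}(\nu,\varepsilon)$ be the supremum of the miss probability over shift-invariant settings with clean law $\nu$ and trigger dispersion at most $\varepsilon$.

**Theorem 2** (Worst-case failure probability). *For every $\nu$ with finite second moment, every $\varepsilon>0$ and every $\delta\in(0,1)$,*

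$$\Big(1-\frac{k^2}{n^2}\Big)\Psi_\nu(\varepsilon/4)\ \le\ \operatorname{Miss}(\nu,\varepsilon)\ \le\ \frac{\Psi_\nu\big((C_0/\delta)^4\varepsilon\big)}{1-\delta}. \tag{6}$$

*In particular, $\operatorname{Miss}(\nu,\varepsilon)=\Theta(\Psi_\nu(\varepsilon))$ with universal constants.*

For non-overlapping windows, the relation between decoys and clusters holds with an exact constant.

**Theorem 3** (Tilings). *Let the image consist of $M\ge2$ i.i.d. tiles, and let $\phi$ be invariant under cyclic shifts by whole tiles. Let $\mathcal A$ be a set of tile contents, of probability $q\in(0,1)$, each with dispersion at most $\varepsilon$. Let $N$ count the tiles in $\mathcal A$, and let $\gamma\in(0,1)$ be the unique solution of*

$$E\,\frac1{1+N'-\gamma}=1,\qquad N'\sim\operatorname{Bin}(M-1,q). \tag{7}$$

*Then*

$$\min_c E\big[\|\phi(X)-c\|^2;\,N\ge1\big]\le\frac{Mq}{\gamma}\,\varepsilon\le2\Big(\frac M{M-1}+Mq\Big)\varepsilon. \tag{8}$$

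*For every $M$, $q$ and $\varepsilon$, the first inequality is attained.*

## IV. Analytical Evaluation

### A. Standard Embedding Laws

**TABLE I. Cluster mass of some clean embedding laws.**

| Law $\nu$ | Regime | $\Psi_\nu(\varepsilon)$ |
|---|---|---|
| $K$ equally likely points, pairwise at least $d$ apart | $\varepsilon<d^2/(4K)$ | $1/K$ |
| Uniform on $[0,1]$ | $\varepsilon\le1/4$ | $(4\varepsilon)^{1/3}$ |
| Fixed bounded density on $\mathbb R^D$ | $\varepsilon\to0$ | $\Theta(\varepsilon^{D/(D+2)})$ |

The entries follow from (3). In the first row, a ball of mass above $1/K$ has radius at least $d/2$. In the last, the heaviest ball of small radius $r$ has mass $\Theta(r^D)$.

The first row describes neural collapse [16] with balanced classes. By (6), the worst-case miss probability tends to exactly $1/K$ as $\varepsilon\to0$ and $k/n\to0$. In the other two rows it tends to zero. Thus collapse of the poisoned embeddings helps the scan, while collapse of the clean embeddings creates an error floor in the worst case.

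### B. Sharpness of the Structure Theorem

The representation of Proposition 1 shows that the exceptional location cannot be dropped. The other parameters of Theorem 1(a) are also optimal.

**Proposition 3.** *In Theorem 1(a), one point does not suffice with any constant in place of $C_0$, even for $2\times2$ windows.*

**Proposition 4.** *For the family of all rectangles, the exponent $1/4$ in (5) cannot be increased. Hence neither can the exponent $1/2$ in (4).*

### C. Dependent Pixels

Without independence, a network can recognize that an image has been pasted together. Suppose all pixels of $X$ equal one uniform random number. Let $\phi$ output that number on constant images and $0$ on all others. Then $\nu$ is uniform, yet every window has dispersion zero.

The defender can supply the missing independence. A *crop* is a uniformly chosen $k\times k$ window of a random clean image. For $k\mid n$ and $k<n$, a *mosaic* is a tiling by independent crops. Score each candidate by its dispersion over mosaics whose grid is cyclically aligned with it.

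**Corollary 2** (Arbitrary images). *Let $X$ have any distribution, and let $\phi$ be invariant under all cyclic shifts. Let $\nu'$ be the law of the embedding of a mosaic, with finite second moment. If the trigger scores at most $\varepsilon$, the $k\times k$ scan misses with probability at most $4k^2\Psi_{\nu'}(5\varepsilon)$.*

### D. Comparison with a Repaired Scan

Dispersion records how strongly a window fixes the embedding, but not where it fixes it. SentiNet [3] checks the destination at the level of labels. The corresponding check on embeddings costs one evaluation of $\phi(X^*)$ and removes both exceptions.

**Proposition 5.** *Let $c_T=\bar e_T(X^*)$ and $r>0$. Discard every window with $\|\bar e_W(X^*)-\phi(X^*)\|>r$, and minimize dispersion over the rest, counting an empty list as a miss. For independent pixels, every representation and every family of rectangles that includes $T$,*

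$$P\big(\text{miss},\ \|\phi(X)-c_T\|>3r\big)\le5(\varepsilon/r^2)^{1/4}.$$

## V. Discussion and Limitations

Theorems 1 and 2 assume independent pixels. Corollary 2 removes this assumption, but it loses a factor $k^2$ and requires the trigger to work on mosaics. The backgrounds are not filtered by predicted label, and the theorems are not claimed for filtered backgrounds.

Success here means overlapping the trigger. Exact recovery cannot be guaranteed, since a network may respond to only part of the pattern.

The constants for overlapping windows are large. They identify the dependence on $\nu$ and $\varepsilon$, but give no useful numerical certificate at the variance reductions measured in [1]. The lower bounds use constructed representations and do not show that ordinary training produces decoys.

## VI. Conclusion and Future Work

For independent pixels, a clean window can compete with a strongly collapsing trigger through one dominant location or one dominant cluster of embeddings. Shift invariance excludes the first cause, and the cluster mass $\Psi_\nu$ measures the second up to universal constants.

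Two questions remain. One is the best tail exponent in (4) for windows of a single size, which does not affect the order in Theorem 2. The other is whether the factor $k^2$ in Corollary 2 is necessary.

## Appendix

We write $E_W=E[\,\cdot\mid X_W]$ and $E[Z;A]=E[Z1_A]$. The argument $X$ is omitted from $\phi$, $\bar e_W$ and $S_W$.

### A. Two Lemmas

**Lemma 1.** *Let $h\ge0$ be an integrable function of $X$. For each $W\in\mathcal W$, let $A_W$ be an event determined by $X_W$ on which $E_Wh\le\varepsilon$. Put $A=\bigcup_WA_W$. Then for all $u>0$,*

$$P(A,\ h>u^4\varepsilon)\le\frac4u\,P(A).$$

*Proof.* We may assume $u>1$. First let $\mathcal H$ be a nested family of pixel sets, let $h'\ge0$ be integrable, and let $G=\{\min_{H\in\mathcal H}E_Hh'\le a\}$ with $a>0$. Partition $G$ according to the smallest $H$ with $E_Hh'\le a$. The corresponding part is determined by $X_H$, so $E[h';G]\le aP(G)$. Markov's inequality gives

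$$P(h'\le ua)\ge(1-1/u)\,P\Big(\min_{H\in\mathcal H}E_Hh'\le a\Big). \tag{9}$$

Let $\mathcal H_1,\dots,\mathcal H_4$ be the four nested families of axis-parallel half-planes of $\Gamma$, each including $\Gamma$. Every rectangle is $W=H_1\cap\dots\cap H_4$ with $H_j\in\mathcal H_j$. Independence gives $E_W=E_{H_4}E_{H_3}E_{H_2}E_{H_1}$.

Let $h_0=h$ on $A$ and $h_0=2u^4\varepsilon$ elsewhere. Define $h_j=\min_{H\in\mathcal H_j}E_Hh_{j-1}$. Then $h_4\le E_Wh_0$ for every rectangle $W$. Since $A_W\subseteq A$ is determined by $X_W$, we have $E_Wh_0=E_Wh\le\varepsilon$ on $A_W$. Hence $h_4\le\varepsilon$ on $A$. Four applications of (9) give

$$P(A,\ h\le u^4\varepsilon)=P(h_0\le u^4\varepsilon)\ge(1-1/u)^4P(A)\ge(1-4/u)P(A).\qquad\square$$

For $W\subseteq R$, the law of total variance gives $E_WS_R\le S_W$. So Lemma 1 applies with $h=S_R$ and $A=B_R$. Define

$$F_R(u)=B_R\cap\{S_R\le u^4\varepsilon\},$$

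an event determined by $X_R$. The lemma and integration of its tail bound give

$$P(B_R\setminus F_R(u))\le\frac{4b(R)}u,\qquad E[S_R;F_R(u)]\le b(R)\int_0^{u^4\varepsilon}4(\varepsilon/s)^{1/4}ds\le6u^3\varepsilon\,b(R). \tag{10}$$

In particular $P(F_R(8))\ge b(R)/2$. Define the *centre* $c_R=E[\phi\mid F_R(8)]$, with $c_R=0$ if $b(R)=0$.

Say that $R$ is *attracted* to a point $c$ if, for all positive $p\ge b(R)$ and all $t\ge576$,

$$P\big(B_R,\ \|\phi-c\|>t\sqrt{\varepsilon/p}\big)\le18p/\sqrt t. \tag{11}$$

**Lemma 2.** *If $R\cap R'=\emptyset$ and $b(R)\le b(R')$, then $R$ is attracted to both $c_{R'}$ and $c_R$.*

*Proof.* Assume $b(R)>0$, since otherwise there is nothing to prove. Fix $u\ge8$, and put $F=F_R(u)$ and $F'=F_{R'}(8)$.

The pairs $(\bar e_R,1_F)$ and $(\bar e_{R'},1_{F'})$ are independent, and $c_{R'}=E[\bar e_{R'}\mid F']$. Also $\|\bar e_R-\bar e_{R'}\|^2\le2\|\phi-\bar e_R\|^2+2\|\phi-\bar e_{R'}\|^2$. Jensen's inequality and (10) therefore give

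$$\begin{aligned}
P(F')\,E[\|\bar e_R-c_{R'}\|^2;F]&\le E[\|\bar e_R-\bar e_{R'}\|^2;F\cap F']\\
&\le2E[S_R;F]+2E[S_{R'};F']\\
&\le24u^3\varepsilon\,b(R').
\end{aligned}$$

Since $P(F')\ge b(R')/2$, it follows that

$$E[\|\phi-c_{R'}\|^2;F]=E[S_R;F]+E[\|\bar e_R-c_{R'}\|^2;F]\le54u^3\varepsilon.$$

Let $\bar c=E[\phi\mid F]$ and $V=E[\|\phi-\bar c\|^2;F]$. The mean minimizes squared error, so $V\le54u^3\varepsilon$. The event $F_R(8)$ lies in $F$ and has probability at least $P(F)/2$. By Jensen's inequality, $P(F)\|c_R-\bar c\|^2\le2V$. Hence

$$E[\|\phi-c_R\|^2;F]\le3V\le162u^3\varepsilon.$$

For either centre, (10) and Markov's inequality bound the left side of (11) by $4p/u+162u^3p/t^2$. Take $u=\sqrt t/3$. $\square$

### B. Proof of Theorem 1

The bound (4) is trivial for $t\le C_0^2$, so the restriction on $t$ in (11) causes no difficulty.

*Choice of the pixel.* For $0\le j\le n$, let $\alpha_j$ be the value of $b$ on the first $j$ columns, and $\beta_j$ its value on the remaining columns. Then $\alpha_0=\beta_n=0$. Let $z_1$ be the least $j\ge1$ with $\alpha_j\ge\beta_j$, so that also $\alpha_{z_1-1}\le\beta_{z_1-1}$. The half-planes $L_-$ and $L_+$ strictly to the left and right of column $z_1$ thus satisfy

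$$b(L_\pm)\le b(\Gamma\setminus L_\pm).$$

Choose a row $z_2$ and half-planes $U_\pm$ in the same way. Put $z=(z_1,z_2)$.

Since $b$ is monotone, every subset of one of these four half-planes is disjoint from a set on which $b$ is at least as large. By Lemma 2, it is attracted to its own centre. A second use of Lemma 2 gives:

$(*)$ *If $R$ and $R'$ are disjoint, each lies in one of the four half-planes, and $b(R)\le b(R')$, then both are attracted to $c_{R'}$.*

*Part (a).* By $(*)$, the sets $L_\pm$ are attracted to one point and the sets $U_\pm$ to one point. A rectangle avoiding $z$ avoids its column or its row, so it lies in one of these four sets. Summing (11) with $p=b(\Gamma\setminus\{z\})$ proves (4) with constant $72$.

*Part (b).* Let $Q$ be the square of side $2k-1$ centred at $z$, and let $p=b(\Gamma\setminus Q)$. The pixels outside $Q$ at distance less than $k$ from column $z_1$ or row $z_2$ form four disjoint, possibly empty, arms. Each arm lies in one of the four half-planes.

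By symmetry, assume that an arm $H$ with the largest value of $b$ is the right arm. Let $V_\pm$ be the vertical arms. By $(*)$, the sets $H$, $V_-$ and $V_+$ are attracted to $c_H$, and the sets $L_\pm\setminus Q$ are attracted to a common point $c$. Every window avoiding $Q$ lies in one of $L_\pm\setminus Q$ or $V_\pm$.

Let $t\ge576$ and $r=t\sqrt{\varepsilon/p}$. There are two cases.

- If $b(H)\le36p/\sqrt t$, then $P(B_{V_-}\cup B_{V_+})\le72p/\sqrt t$.
- Otherwise, apply (11) to $H$ and to $L_+\setminus Q\supseteq H$. Some outcome in $B_H$ then has $\phi$ within $r$ of both $c_H$ and $c$, so $\|c-c_H\|\le2r$. Hence $P(B_{V_-}\cup B_{V_+},\ \|\phi-c\|>3r)\le36p/\sqrt t$.

Adding the contributions of $L_\pm\setminus Q$, in both cases

$$P(B_{\Gamma\setminus Q},\ \|\phi-c\|>3r)\le108p/\sqrt t.$$

Replace $t$ by $t/3$ and note that $108\sqrt3<188$.

*Part (c).* For $j=0,1,2$, let $R_j$ consist of the columns in $(jn/4,\ jn/4+n/2]$. Every window lies in one of these strips. By invariance, the law of $(\phi,1_{B_{R_j}})$ does not depend on $j$. Since $R_0$ and $R_2$ are disjoint, Lemma 2 shows that $R_0$ is attracted to $c_{R_0}$. By equality of laws, so are $R_1$ and $R_2$. Summing (11) with $p=b(\Gamma)$ proves (4) with constant $54$. $\square$

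### C. Proofs of Propositions 1 and 2 and Theorem 2

Both constructions use i.i.d. uniform pixels in $[0,1]$. The trigger sets the top-left $k\times k$ window $T$ to $1$. On images containing a pixel equal to $1$, which form a null set for $X$, define

$$\phi(x)=c_*+\sqrt\varepsilon\,w\prod_{i\in\Gamma}\operatorname{sgn}(x_i-\tfrac12).$$

Here $c_*$ is any target embedding and $w$ is a unit vector. Every window meeting $T$ then has dispersion exactly $\varepsilon$ in $X^*$. Every pixel outside $T$ lies in some window disjoint from $T$. It remains to define $\phi$ on the other images.

*Proposition 1.* Put $\phi(x)=x_zw$ for a fixed $z\notin T$. A window containing $z$ and disjoint from $T$ has dispersion zero, so the scan misses almost surely. $\square$

*Proposition 2.* By (3), some ball of radius $r=\sqrt{\varepsilon/(4p)}$ has mass at least $p$. Write $\nu=p\nu_1+(1-p)\nu_2$ with $\nu_1$ supported in this ball. There is then a measurable $\Lambda:[0,1]\to\mathbb R^D$ that sends Lebesgue measure to $\nu$ and maps $[0,p)$ into the ball. Put

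$$\xi(x)=1-(\max_ix_i)^{n^2},\qquad\phi(x)=\Lambda(\xi(x)).$$

The variable $\xi(X)$ is uniform and independent of the position of the maximum. So $\phi(X)$ has law $\nu$. With probability $(1-k^2/n^2)p$, we have $\xi(X)<p$ and the maximum lies outside $T$.

On this event, take a window $W$ that contains the maximum and is disjoint from $T$. Pasting $W$ onto a background gives a value of $\xi$ at most $\xi(X)$, so the embedding stays in the ball. The value differs from $\xi(X)$ only if the background has a brighter pixel, which has probability at most $\xi(X)$. Hence $S_W\le(2r)^2\xi(X)<\varepsilon$, and the scan misses. $\square$

*Theorem 2.* Proposition 2 gives the lower bound. For the upper bound, the miss probability is at most $p=b(\Gamma)$, which we may assume positive. Apply Theorem 1(c) with $t=(C_0/\delta)^2$. A ball of radius $t\sqrt{\varepsilon/p}$ has mass at least $p'=(1-\delta)p$. Its radius is at most $\sqrt{t^2\varepsilon/p'}$, so $p'\le\Psi_\nu(t^2\varepsilon)$. The last assertion follows from $\Psi_\nu(a\varepsilon)\le a\Psi_\nu(\varepsilon)$. $\square$

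### D. Proofs of Theorem 3 and Corollary 2

*Theorem 3.* The left side of (7) is continuous and increasing in $\gamma$. It is below $1$ at $\gamma=0$ and diverges as $\gamma\to1$. So the root exists and is unique.

Write $X_1,\dots,X_M$ for the tiles. By invariance, $a_i=E[\phi\mid X_i]$ is the same function of $X_i$ for every $i$. Translate $\phi$ so that $E[a_i\mid X_i\in\mathcal A]=0$. Put

$$\sigma^2=E[\|a_i\|^2\mid X_i\in\mathcal A],\qquad J=\{i:X_i\in\mathcal A\},\qquad\Sigma=\sum_{i\in J}a_i.$$

On $\{N\ge1\}$, completing the square gives

$$\sum_{i\in J}\|\phi-a_i\|^2=\gamma\|\phi\|^2+(N-\gamma)\Big\|\phi-\frac\Sigma{N-\gamma}\Big\|^2+\Big(\sum_{i\in J}\|a_i\|^2-\frac{\|\Sigma\|^2}{N-\gamma}\Big). \tag{12}$$

Given $J$, the $a_i$ with $i\in J$ are independent and centred. The last bracket thus has conditional mean $\sigma^2N\big(1-1/(N-\gamma)\big)$. Its expectation is zero, by (7) and the binomial identity $E[N\psi(N)]=Mq\,E\psi(1+N')$.

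The left side of (12) has expectation at most $Mq\varepsilon$, and the middle term on the right is nonnegative. This proves the first inequality of (8).

For the second, let $\beta=P(N'\ge1)$. Then

$$E\frac1{1+N'-\beta/2}\le\frac{1-\beta}{1-\beta/2}+\frac\beta{2-\beta}=1,$$

so $\gamma\ge\beta/2$. With $s=(M-1)q$, we have $\beta\ge1-e^{-s}\ge s/(1+s)$. Hence $Mq/\gamma\le2Mq(1+s)/s$, as claimed.

For equality, let each tile be $0$ with probability $1-q$, and $\pm\sigma$ with probability $q/2$ each. Take $\mathcal A=\{\pm\sigma\}$ and $\phi=\sum_iX_i/(N-\gamma)$. By (7), $a_i=X_i$, so the middle term of (12) vanishes. Both elements of $\mathcal A$ have the same positive dispersion, which equals $\varepsilon$ for a suitable $\sigma$. By symmetry the minimizing $c$ is $0$. $\square$

*Corollary 2.* Here $M=n^2/k^2\ge4$. By shift invariance, a window's score depends only on its content. Let $q$ be the probability that a crop scores at most $\varepsilon$, and put $\lambda=\min(Mq,1)$. A union bound, valid for any law of $X$, bounds the miss probability by $\min(n^2q,1)\le k^2\lambda$. We may assume $\lambda>0$.

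Attach to each mosaic tile an independent uniform variable that $\phi$ ignores. We can then choose a set $\mathcal A$ of low-scoring contents with probability exactly $\lambda/M$. Theorem 3 gives a point $c$ with $E[\|\phi-c\|^2;N\ge1]\le5\varepsilon$ on mosaics. Also $P(N\ge1)\ge1-e^{-\lambda}\ge\lambda/2$.

By Markov's inequality, the ball of radius $\sqrt{20\varepsilon/\lambda}$ about $c$ has $\nu'$-mass at least $\lambda/4$. Hence $\lambda/4\le\Psi_{\nu'}(5\varepsilon)$. $\square$

### E. Proofs of Propositions 3 and 4

*Proposition 3.* Take a $4\times4$ image of fair bits. Call $\{1,2\}\times\{2,3\}$ and $\{3,4\}\times\{2,3\}$ the positive windows, and call their transposes the negative windows. Let $\phi=1$ if a positive window is all ones, $\phi=-1$ if a negative window is all zeros, and $\phi=0$ otherwise. This is consistent because every positive window meets every negative one.

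Any pixel $z$ is avoided by a window of each kind. So for every $\varepsilon$, the event $B_{\Gamma\setminus\{z\}}$ contains an event of probability $1/16$ on which $\phi=1$, and another on which $\phi=-1$. No single point satisfies (5) with $r=1/2$ as $\varepsilon\to0$. $\square$

*Proposition 4.* The construction adapts the staircase examples familiar from strong maximal functions. Fix an integer $\ell\ge2$ and put $\varepsilon=\ell^{-4}$. Place two crosses with disjoint bounding boxes in a large image. Each has four arms of $\ell+1$ independent bits, equal to one with probability $1/\ell$.

On each arm, count the zeros from the centre outward until the first one or the end of the arm. Let $Z$ and $Z'$ be the totals for the two crosses. A pixel outside both boxes carries a vector $\omega$, uniform on three unit vectors at mutual distance $\sqrt3$. Put

$$\phi=\omega\,1\{Z\le\ell,\ Z'\le\ell\}.$$

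For $j\le\ell$,

$$P(Z=j)=\binom{j+3}3\ell^{-4}(1-1/\ell)^j\ge\frac14\binom{j+3}3\ell^{-4}.$$

Hence $P(Z=\ell)\ge1/(24\ell)$ and $P(Z'\le\ell)\ge1/96$.

Fix any pixel $z$ and any set $\mathcal C$ of at most two points. By symmetry, suppose the first bounding box avoids $z$. If $Z=\ell$, consider the rectangle spanned by the centre and the four runs of zeros. After it is pasted, $\phi\ne0$ requires the next bit on every arm to be one. This has probability $\ell^{-4}$, so the rectangle is a decoy.

At least one value of $\omega$ is more than $1/2$ from $\mathcal C$. Therefore

$$P\big(B_{\Gamma\setminus\{z\}},\ \operatorname{dist}(\phi,\mathcal C)>\tfrac12\big)\ge\frac1{3\cdot24\cdot96\,\ell}=\frac{\varepsilon^{1/4}}{6912}.\qquad\square$$

### F. Proofs of Proposition 5 and Bound (2)

*Proposition 5.* We have $E\|\phi(X^*)-c_T\|^2\le\varepsilon$. So except with probability $\varepsilon/r^2$, we have $\|\phi(X^*)-c_T\|\le r$, and $T$ is retained. A miss then implies, for some $W$ disjoint from $T$, the event

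$$A_W=\{S_W\le\varepsilon,\ \|\bar e_W-c_T\|\le2r\}.$$

Put $h=(\|\phi(X)-c_T\|-2r)_+^2$. On $A_W$ we have $h\le\|\phi-\bar e_W\|^2$, and hence $E_Wh\le\varepsilon$. Lemma 1 gives

$$P\Big(\bigcup_WA_W,\ h>r^2\Big)\le4(\varepsilon/r^2)^{1/4}.$$

Adding the two probabilities proves the claim when $\varepsilon\le r^2$. Otherwise it is trivial. $\square$

*Bound (2).* Condition on $X^*$. The unbiased sample dispersion $\hat S_W$ is the average of $\frac12\|e_i-e_j\|^2\in[0,\Delta^2/2]$ over pairs of pasted embeddings. As in [17], it is an average, over permutations of the backgrounds, of means of $m'=\lfloor m/2\rfloor$ independent such terms. By convexity of the exponential, the multiplicative Chernoff bounds for $m'$ terms apply. Thus

$$P(\hat S_T\ge2\varepsilon)\le e^{-2m'\varepsilon/(3\Delta^2)},$$

and every $W$ with $S_W(X^*)>4\varepsilon$ satisfies $P(\hat S_W\le2\varepsilon)\le e^{-m'\varepsilon/\Delta^2}$. A union bound over $\mathcal W$ gives (2). $\square$
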